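# Missing Not at Random, yet Not Lost: On Distribution-Free Learning Under Imputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning from imputed data usually assume that the imputed values are accurate, or that one knows which variables do not influence missingness. We ask whether it is enough that features go missing independently of one another given the complete example. Each feature may go missing with an unknown probability that depends on the whole example, its own value included. For $d$ features with $k$ levels each, we prove three results: 1) if $d\ge 12k\lceil\log_2k\rceil$, a single imputation method preserves the risk of all models up to $O(m^{-1/2})$ on $m$ examples, for almost every missingness mechanism and uniformly over all data distributions; 2) if $d\le k(\ln k+\ln\ln k)$, every imputation method fails almost everywhere, so the order $k\log k$ is optimal; 3) if the data distribution is fixed before the mechanism, the critical dimension is $k(\ln k+\ln\ln k+o(1))$.

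**Keywords:** Imputation · Missing Not at Random · Learnability · Identifiability

## 1 Introduction

Whether a value is recorded often depends on that value, and on other values that are themselves missing. Imputation can then bias the empirical risk by an amount that no increase in sample size removes.

Campagner [5] studied this bias through *noise risk stability*, which compares the empirical risks on the complete and on the imputed sample. The guarantees there are stated in terms of a *small noise condition* on the distance between imputed and true instances. The framework also contains an assumption that its results do not exploit. The missingness mechanism is a product $\mathcal M=\Pi_i\mathcal M_i$ over the features, in which each factor may depend arbitrarily on the complete example. We ask whether this product structure is, on its own, enough to learn.

Earlier work suggests that it is not. Finite-sample results such as [2] assume data missing completely at random. The consistency theorem in [13] allows any mechanism, but concerns prediction from incomplete instances and not the risk on complete data. In graphical models, one edge from a feature to its own missingness indicator already prevents identification of the full law [16], and the product model has an edge from every feature to every indicator.

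Positive identification results therefore exclude some dependencies. They forbid self-censoring [17, 21], allow each indicator to depend on no incomplete feature but its own [14], assume a shadow variable [8], or treat particular graphs on categorical variables [11, 15, 20]. Generic identifiability of latent class models [1] is close in spirit to our approach. However, our model has $k^d$ latent classes, far more than the Kruskal theorem used there allows. Moreover, generic identifiability discards a set of data distributions, which a distribution-free guarantee cannot do.

We show that the answer depends on the number of features. First, with order $k\log k$ features, one imputation method works for almost every product mechanism and all data distributions at once. To our knowledge, this is the first such guarantee that needs neither an exclusion restriction nor a parametric form. Second, with fewer than $k(\ln k+\ln\ln k)$ features, every method fails almost everywhere. Finally, for a fixed data distribution, we locate the transition up to $o(k)$ features. All proofs are in the Appendix.

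## 2 Background and Mathematical Notation

Let $X=\mathbb Z_k^d$ be the instance space, with $k\ge2$, and put $r=\lceil\log_2k\rceil$. Let $Y$ be a finite target space and $\mathcal D$ a distribution on $X\times Y$.

A *missingness mechanism* $\mathcal M$ is an array of numbers $q_i(x,y)\in[0,1)$. Given $(x,y)$, each feature $i$ is independently replaced by the blank $\perp$ with probability $q_i(x,y)$. Labels are observed. "Almost every" and "null" refer to Lebesgue measure on these arrays and, where $\mathcal D$ varies, on the simplex.

A sample $S\sim\mathcal D^m$ is masked once, independently across examples. An *imputation mechanism* is a randomized map from the masked sample to a complete sample $T$. For a loss $l$ and a model $h$, we write $R(h)$ for the risk under $\mathcal D$, and $\hat R_S(h)$, $\hat R_T(h)$ for the empirical risks.

A *cell* is an element of $(\mathbb Z_k\cup\{\perp\})^d$. We write $x^F$ for the cell obtained by blanking the features of $x$ in $F$, and $t^F=\prod_{i\in F}t_i$ for a real vector $t$. Define the *odds* and the *complete-case weights* by
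$$o_i=\frac{q_i}{1-q_i},\qquad w(x,y)=\mathcal D(x,y)\prod_i(1-q_i(x,y)).$$
Then $\mathcal D=\Psi(w,o):=w\prod_i(1+o_i)$. The probability of observing label $y$ and a cell $z$ with blank set $F$ is
$$\Phi(w,o)(z,y)=\sum_{x:\,x^F=z}w(x,y)\,o(x,y)^F. \tag{1}$$
In particular, the cells without blanks reveal $w$.

## 3 Learnability Under Unknown Missingness

We ask that the gap appearing in noise risk stability vanish for all learning problems at once.

**Definition 1.** *An imputation mechanism is* risk-consistent *at $(\mathcal D,\mathcal M)$ if $\sup_{l,h}\,(\hat R_S(h)-\hat R_T(h))\to0$ in probability, where the supremum is over all models and all losses with values in $[0,1]$.*

This supremum is the total variation distance between the empirical laws of $S$ and $T$.

Our imputation mechanism, called Fit, has no tuning parameters. Let $\hat P$ be the empirical law of the masked sample, and $\hat w$ its restriction to cells without blanks. Fit computes
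$$\hat o\in\arg\min_{o'\ge0}\ (1+\|o'\|_\infty)\left(\|\Phi(\hat w,o')-\hat P\|_1+m^{-1/2}\right). \tag{2}$$
The minimum exists because the objective is continuous and coercive. Each masked example $(z,y)$ with blank set $F$ is then completed independently. A completion $x$ of $z$ is drawn with probability proportional to $\hat w(x,y)\hat o(x,y)^F$, or uniformly if all these numbers vanish.

**Theorem 1.** *Let $d\ge12k\lceil\log_2k\rceil$. For almost every $\mathcal M$ and every $\delta>0$, there is $C=C(\mathcal M,\delta)$ with the following property. For every $\mathcal D$ and every $m$, with probability at least $1-\delta$, the sample $T$ produced by Fit satisfies*
$$|\hat R_S(h)-\hat R_T(h)|+|R(h)-\hat R_T(h)|\le\frac{C}{\sqrt m} \tag{3}$$
*simultaneously for all models $h$ and all losses with values in $[0,1]$.*

Thus, after Fit, every learning algorithm satisfies the stability and generalization inequalities of [5] with no noise term. Empirical risk minimization on $T$ has excess risk at most $2C/\sqrt m$. The imputation noise itself need not vanish: if $\mathcal D$ has full support and all $q_i>0$, a positive fraction of the examples is entirely blank and cannot be recovered.

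Intuitively, when missingness depends on the whole example, each indicator is a noisy measurement of the hidden values. Conditional independence allows these measurements to be calibrated against one another.

The order of the quantifiers matters. Neither the exceptional set nor $C$ depends on $\mathcal D$. An adversary who knows $\mathcal M$ may tune all the probabilities of $\mathcal D$, and still cannot create an ambiguity or slow the rate.

The exceptional set cannot be removed. Suppose that $\mathcal D$ has full support, that $q_1>0$, and that $q_2,\dots,q_d$ do not depend on $x_1$. Add to $o_1$ a small nonzero function $\xi$ with $\sum_{x_1}w\xi=0$. This changes $\mathcal D$ but not Eq. (1), so no method is risk-consistent at both pairs. Within the product model, missingness completely at random is therefore one of the ambiguous cases. By continuity, the example also shows that $C$ cannot be uniform in $\mathcal M$. Our proof gives no explicit value of $C$, and we make no claim that Eq. (2) can be solved efficiently.

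## 4 Few Features Are Not Enough

For each label, Eq. (1) gives $(k+1)^d$ equations in $(d+1)k^d$ unknowns. A shortage of equations might conceivably affect only the mechanism and leave $\mathcal D$ recoverable. The next result rules this out.

**Theorem 2.** *If $(1+1/k)^d<d+1$, then every imputation mechanism is risk-consistent only on a null set of pairs $(\mathcal D,\mathcal M)$. This applies whenever $1\le d\le k(\ln k+\ln\ln k)$.*

Hence the number of features in Theorem 1 is optimal up to an absolute constant.

## 5 Characterizing the Critical Dimension

If the exceptional set of mechanisms may depend on $\mathcal D$, then the bound in Theorem 2 is asymptotically exact.

**Theorem 3.** *Assume one of the following:*

*(a) $d\ge k(\lceil\log_2k\rceil+2)+1$;*

*(b) $d\ge k(\ln k+\ln\ln k+\kappa)$, where $\kappa>0$ is arbitrary and $k\ge k_0(\kappa)$.*

*Then, for every $\mathcal D$ and almost every $\mathcal M$, Fit satisfies Eq. (3) with probability at least $1-\delta$, for a constant $C=C(\mathcal D,\mathcal M,\delta)$.*

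The passage from failure almost everywhere to success almost everywhere thus occurs at $d=k(\ln k+\ln\ln k+o(1))$. For binary data, three features are too few, seven suffice for each fixed distribution, and twenty-four suffice for all distributions at once. We leave open whether the distribution-free threshold also has leading term $k\ln k$.

## 6 Conclusion

Conditional independence of the missingness indicators is enough for distribution-free learning under imputation, outside a null set of mechanisms, once there are order $k\log k$ features. This order cannot be improved. It remains to bound the constants for randomly perturbed mechanisms, and to decide whether low-dimensional families, such as logistic mechanisms, typically avoid the exceptional set.

## Appendix: Proofs

### A.1 From Stability to Risk Bounds

Call $o$ *stable* on a set $\mathcal W$ of nonnegative weights if, for every $K$, there is $c>0$ such that
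$$\|\Phi(w,o')-\Phi(w,o)\|_1\ge c\sum_{x,y}w(x,y)\,\|o'(x,y)-o(x,y)\|_1 \tag{4}$$
for all $w\in\mathcal W$ and all $o'$ with entries in $[0,K]$.

**Lemma 1.** *If $o$ is stable on $\mathcal W$, then Eq. (3) holds with probability at least $1-\delta$ whenever $w\in\mathcal W$, with $C$ depending only on $o$, $\mathcal W$ and $\delta$.*

*Proof.* Let $Q$ be the Markov kernel with which Fit completes examples, and let $\hat P_S,\hat P_T$ be the empirical laws of $S,T$. By Cauchy–Schwarz, each of
$$\|\hat P-\Phi(w,o)\|_1,\qquad\|\hat P_S-\mathcal D\|_1,\qquad\|\hat P_T-Q\hat P\|_1$$
has expectation at most $\sqrt{|Y|(k+1)^d/m}$. By Markov's inequality, all three are $O(m^{-1/2})$ with probability at least $1-\delta$. We work on this event.

We have $\|\hat w-w\|_1=O(m^{-1/2})$, and $\Phi,\Psi$ are linear in the weights. So the objective in Eq. (2) is at most $Km^{-1/2}$ at $o'=o$, for some $K=K(o,\delta)$. It follows that $\|\hat o\|_\infty\le K$ and $\|\Phi(\hat w,\hat o)-\hat P\|_1\le Km^{-1/2}$. Therefore $\|\Phi(w,\hat o)-\Phi(w,o)\|_1=O(m^{-1/2})$.

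Since $\prod_i(1+o_i)$ is Lipschitz on bounded sets, Eq. (4) gives $\|\Psi(\hat w,\hat o)-\mathcal D\|_1=O(m^{-1/2})$. Finally, $Q\Phi(\hat w,\hat o)=\Psi(\hat w,\hat o)$ and $Q$ contracts the $\ell_1$ norm. Hence $\|\hat P_T-\mathcal D\|_1=O(m^{-1/2})$, which implies Eq. (3). ∎

The map $\Phi$ acts on each label separately. When proving stability, we may therefore fix a label and omit it.

### A.2 Regular Dimensions

Identify functions on cells with $(\mathbb R^{k+1})^{\otimes d}$, where each factor has basis $\mathbf e_a$, $a\in\mathbb Z_k\cup\{\perp\}$. Put
$$v_x(t)=\bigotimes_i(\mathbf e_{x_i}+t_i\mathbf e_\perp),\qquad \bar v_x(q)=\bigotimes_i\big((1-q_i)\mathbf e_{x_i}+q_i\mathbf e_\perp\big),$$
and let $v_{x,i}$ and $\bar v_{x,i}$ be their partial derivatives. Then $\Phi(w,o)=\sum_xw(x)v_x(o(x))$. When $t$ is the vector of odds of $q$, the families $\{v_x,v_{x,i}\}_i$ and $\{\bar v_x,\bar v_{x,i}\}_i$ span the same space.

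Call $n$ *regular* if, with $n$ features, the $(n+1)k^n$ vectors $\bar v_x(q(x))$, $\bar v_{x,i}(q(x))$ are linearly independent for some array $q$ with entries in $[0,1]$. They are then independent for almost every $q$, because some minor is a nonzero polynomial.

If $n\le d$ is regular, almost every $o$ has the following property.

**(R)** For every set $H$ of at least $n$ features, the vectors $v_{x,i}(o(x))$, with $x\in X$ and $i\in H$, are independent after restriction to the cells whose blanks lie in $H$.

Indeed, for $|H|=n$ the restricted system splits, according to the values outside $H$, into copies of the system with $n$ features. For larger $H$, restrict further to each $n$-subset.

We prove regularity by specializing $q$, as is customary for secant varieties [6, 9]. For each $x$ we choose disjoint sets $G(x)$ and $A(x)$. We set $q_i(x)=1$ on $G(x)$, leave $q_i(x)$ free on $A(x)$, and set $q_i(x)=0$ elsewhere. The *face* of $x$ is $\{x^F:G\subseteq F\subseteq G\cup A\}$.

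The *face vectors* of $x$ are $\bar v_x$ and $\bar v_{x,i}$ for $i\in A$. They are independent and supported on the face. For $i\notin A$, the *flipped vector* $f_{x,i}$ is $\bar v_x$ with $q_i$ replaced by $1-q_i$. Since $\bar v_{x,i}=\pm(f_{x,i}-\bar v_x)$, it suffices to prove that all face and flipped vectors are independent for generic values of the free entries.

**Lemma 2.** *The dimension $k(r+2)$ is regular.*

*Proof.* We use the modular strategy from hat guessing (see [4]). Split the features into $r+2$ blocks, with the positions in each block indexed by $\mathbb Z_k$. In each block, mark the position equal to the sum of the entries of $x$ in that block. Let $A(x)$ be the set of marked positions, and $G(x)=\emptyset$. A blanked marked entry can be restored, since its position reveals the sum. So the faces are pairwise disjoint.

Consider a linear relation and a block $B$. Restrict to the cells with two blanks in $B$. Only the $f_{x,i}$ with $i\in B$ survive. Each becomes a nonzero multiple of $\mathbf e_c\otimes u_x$. Here $c$ is the block with $i$ and the marked position blanked, and $u_x$ is the factor of $\bar v_x$ outside $B$.

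Group these vectors by $c$ and by the values of $x$ outside $B$. Different groups have disjoint supports. A group contains at most $2k$ vectors, belonging to distinct points $x$: there are two choices of marked position, and then $k$ fillings with the right sum. By specializing the free entries, each $u_x$ can be made any of $2^{r+1}\ge2k$ basis vectors. So each group is generically independent.

All flipped vectors therefore have coefficient zero. Since the faces are disjoint, so do the face vectors. ∎

### A.3 Proof of Theorem 1

Define the polynomial map
$$g_x(t,s,\xi)=\frac{v_x(t+s\xi)-v_x(t)}{s},\qquad t,\xi\in\mathbb R^d,\ s\in\mathbb R,$$
which is a directional derivative at $s=0$. For a set $I$ of features, let $u_I(t)=(t^F)_{F\subseteq I}$.

Call $o$ *good* if it satisfies (R) with $n=k(r+2)$, and also the following property.

**(G)** For every $I$, the vectors $u_I(o(x))$ at any $2^{|I|}$ or fewer distinct points $x$ are independent.

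Almost every $o$ is good, by Lemma 2 and because the image of $u_I$ spans $\mathbb R^{2^{|I|}}$.

**Lemma 3.** *Let $d\ge12kr$ and $\emptyset\ne W\subseteq X$, and put*
$$\Gamma(o,s,\xi)=\sum_{x\in W}g_x(o(x),s(x),\xi(x)).$$
*If $o$ is good and $\xi(x)\neq0$ for all $x\in W$, then the Jacobian of $\Gamma$ has rank greater than $(d+1)|W|$.*

*Proof.* Put $g_{x,i}=\partial g_x/\partial t_i$. We have $\partial g_x/\partial\xi_i-s\,g_{x,i}=v_{x,i}(t)$. So the column space contains all $g_{x,i}$ and all $v_{x,i}=v_{x,i}(o(x))$, for $x\in W$.

Split the features into a set $H$ of size $7kr$ and a set $E$ of size $\nu\ge5kr$, and fix a reference point $x^*\in X$. These will be chosen at random in Step 4.

*Step 1: a triangular decomposition.* The vectors $v_{x,i},g_{x,i}$ with $i\in E$ vanish on the cells whose blanks lie in $H$. By (R), the rank of the Jacobian is at least $|H||W|+\rho$, where $\rho$ is the rank of these vectors.

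For $a\in\mathbb Z_k^H$, put $I(a)=\{i\in H:a_i=x_i^*\}$ and $W_a=\{x\in W:x_H=a\}$. Let $\mathcal C_a$ be the set of cells $x^F$ with $x_H=a$ and $F\cap H\subseteq I(a)$. These sets are disjoint, because filling the blanks in $H$ from $x^*$ recovers $a$.

If $x'$ is a completion of a cell in $\mathcal C_a$, then either $x'_H=a$ or $I(x'_H)\subsetneq I(a)$. Ordering by $|I(a)|$ therefore gives a block triangular matrix. Hence $\rho\ge\sum_a\rho_a$, where $\rho_a$ is the rank of the vectors belonging to $W_a$, restricted to $\mathcal C_a$.

Fix $a$ such that $I=I(a)$ has at least $2r$ elements. Let $N_1$ count the $x\in W_a$ with $\xi_I(x)\ne0$. Let $N_2$ count those with $\xi_I(x)=0$ and $\xi_E(x)\ne0$.

*Step 2: cells with one blank in $E$.* A *line* in direction $i$ is a set of $k$ points that differ only in feature $i$. The cells of $\mathcal C_a$ with one blank in $E$ are indexed by a line with direction in $E$ and a subset of $I$. On these cells, $v_{x,i}$ and $g_{x,i}$ are supported at the line through $x$ in direction $i$. There they equal, respectively,
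$$u_I(o(x))\qquad\text{and}\qquad\gamma_x=\frac{u_I(o(x)+s(x)\xi(x))-u_I(o(x))}{s(x)}.$$

We claim that, if $\xi_I(x)\ne0$, then $\gamma_x\in\operatorname{span}\{u_I(o(x')):x'\in\lambda\}$ for at most one line $\lambda$ through $x$.

Split $I=I_1\sqcup I_2$ with $|I_1|,|I_2|\ge r$, and regard $u_I=u_{I_1}\otimes u_{I_2}$ as a matrix. By (G), both families of factors are independent along $\lambda$. So the rank of $\sum_{x'\in\lambda}c_{x'}u_I(o(x'))$ is the number of nonzero coefficients. Suppose that $\gamma_x$ lies in the span.

- If $s(x)\neq0$, the rank-one matrix $u_I(o(x)+s(x)\xi(x))$ lies in the span too. It is then a multiple of a single $u_I(o(x'))$, and the entry at $\emptyset$ shows that the multiple is 1. Thus $o_I(x')=o_I(x)+s(x)\xi_I(x)$. This forces $x'\ne x$ and, by (G), determines $x'$. Hence it determines $\lambda$.
- If $s(x)=0$, then $\gamma_x$ has the form $\alpha\otimes u_{I_2}(o(x))+u_{I_1}(o(x))\otimes\alpha'$. Taking the quotient of each factor by the vector of $x$ shows that $c_{x'}=0$ for $x'\ne x$. The entry at $\emptyset$ then gives $c_x=0$. But the singleton entries of $\gamma_x$ are $\xi_I(x)\ne0$, a contradiction.

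This proves the claim. Each line contains $k$ points, so at least $(\nu-1)N_1/k$ lines carry some $\gamma_x$ outside their span. The rank on these cells is therefore at least $\nu|W_a|+(\nu-1)N_1/k$.

*Step 3: cells with two blanks in $E$.* For each $x$ counted by $N_2$, choose $j(x)\in E$ with $\xi_{j(x)}(x)\neq0$. Consider the $(\nu-1)N_2$ vectors $g_{x,i}$ with $i\in E\setminus\{j(x)\}$. They vanish on the cells of Step 2, because $\gamma_x=0$.

These vectors are independent on $\mathcal C_a$. Take a relation with coefficients $c_{x,i}$, and fix $(x,i)$. Restrict to the cells of $\mathcal C_a$ whose part in $E$ is $x$ with $i$ and $j(x)$ blanked. At most $k^2\le2^{|I|}$ points $x'$ contribute, each a multiple of $u_I(o(x'))$. The multiple contributed by $x$ is $c_{x,i}\,\xi_{j(x)}(x)$. By (G), $c_{x,i}=0$.

Steps 2 and 3 together give
$$\rho_a\ge\nu|W_a|+\frac{\nu-1}{k}\,\big|\{x\in W_a:\xi_E(x)\ne0\}\big|.$$

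*Step 4: averaging.* Choose $E$ and $x^*$ uniformly and independently. For each $x\in W$, the event $\xi_E(x)\ne0$ has probability at least $\nu/d$. Given $E$, the size $|I(x_H)|$ is binomial with parameters $7kr$ and $1/k$. By Markov's inequality applied to $2^{-|I(x_H)|}$, the probability $\beta$ that it is below $2r$ satisfies
$$k\beta\le2^r\,2^{2r-1}\left(1-\tfrac1{2k}\right)^{7kr}\le\tfrac12\left(8e^{-7/2}\right)^r<\tfrac18.$$
So the rank of the Jacobian is at least
$$|W|\left[d-\beta\nu+(1-\beta)\frac{\nu(\nu-1)}{kd}\right].$$
The bracket exceeds $d+1$ exactly when $(1-\beta)(\nu-1)/d>k/\nu+k\beta$. The left side is at least $\frac{15}{16}\cdot\frac38>0.35$. The right side is less than $\frac15+\frac18=0.325$. ∎

*Proof of Theorem 1.* We count dimensions in an incidence set, as in phase retrieval [3]. Fix $W$, and consider the zeros of $\Gamma$ at which $o$ is good and all $\xi(x)\ne0$. By Lemma 3, these are locally contained in manifolds of codimension $(d+1)|W|+1$. The variables $(s,\xi)$ account for only $(d+1)|W|$ dimensions, so the projection of these zeros to $o$ is null.

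Take the union over all $W$. For almost every $o$ we obtain
$$\sum_{x\in X}g_x(o(x),s(x),\xi(x))\ne0\quad\text{for all }s\text{ and all }\xi\ne0. \tag{5}$$

Fix such an $o$ and a bound $K$. Write $o'(x)-o(x)=\sigma(x)\zeta(x)$, with $\|\zeta(x)\|_1=1$ and $0\le\sigma(x)\le d(K+\|o\|_\infty)$. With $\omega=w\sigma$,
$$\Phi(w,o')-\Phi(w,o)=\sum_x\omega(x)\,g_x(o(x),\sigma(x),\zeta(x)).$$
For $\omega>0$ we have $\omega\,g_x(t,\sigma,\zeta)=g_x(t,\sigma/\omega,\omega\zeta)$. By Eq. (5), the right side therefore has no zero on the compact set of all $(\omega,\sigma,\zeta)$ with $\omega$ a probability vector. Its norm has a positive minimum there.

By homogeneity in $\omega$, Eq. (4) holds for all $w\ge0$ with a single constant. Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 2

Work with all positive $(w,o)$, without normalizing. Let $\mathcal E$ be the set of parameters at whose normalization the given imputation mechanism is risk-consistent. It is a Borel set. The law of $T$ depends only on the observed law. So two points of $\mathcal E$ with the same $\Phi$ have the same $\Psi$.

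Take a point where the differential $D\Phi$ has its maximal rank $\rho$. Since $(k+1)^d<(d+1)k^d$, it has a nonzero kernel vector. The cells without blanks show that this vector has the form $(0,\xi)$.

Adding a constant $c_i\ge0$ to each $o_i$ composes $\Phi$ with an invertible linear map, given on factor $i$ by $\mathbf e_a\mapsto\mathbf e_a+c_i\mathbf e_\perp$ and $\mathbf e_\perp\mapsto\mathbf e_\perp$. This preserves the rank and the kernel. At the shifted point, the derivative of $\ln\Psi(x,y)$ along $(0,\xi)$ is
$$\sum_i\frac{\xi_i(x,y)}{1+c_i+o_i(x,y)}.$$
It is nonzero for some $(x,y)$ and some $c$. So $D(\Phi,\Psi)$ has rank greater than $\rho$ somewhere.

Both maps are polynomial. Hence, on an open set of full measure, $D\Phi$ has rank $\rho$ and $D(\Phi,\Psi)$ has larger rank. By the constant rank theorem, each point of this set has a coordinate box in which $\Phi$ does not depend on the first coordinate, while some entry of $\Psi$ is strictly monotone in it. Each segment in that direction meets $\mathcal E$ at most once. By Fubini's theorem, $\mathcal E$ is null.

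For the last assertion, put $d_0=k(\ln k+\ln\ln k)$. If $k=2$, then $d_0<1$. If $k\ge3$, then $e^{d_0/k}=k\ln k\le d_0$, and convexity gives $(1+1/k)^d<e^{d/k}\le d+1$ for $0<d\le d_0$. ∎

### A.5 Proof of Theorem 3

One spare feature turns linear independence into global uniqueness. The idea is analogous to the passage from redundant to global rigidity [7, 19].

**Lemma 4.** *If some $n\le d-1$ is regular, then for every $\mathcal D$, almost every $o$ is stable on $\{w\}$, where $w=\mathcal D/\prod_i(1+o_i)$.*

*Proof.* Let $W$ be the support of $\mathcal D$. By (R), the map $o'|_W\mapsto\Phi(w,o')$ has injective differential at $o$. By compactness, it therefore suffices to show that, for almost every $o$, the identity
$$\sum_{x\in W}w(x)v_x(o(x))=\sum_{x\in W}w(x)v_x(o'(x)) \tag{6}$$
forces $o'=o$ on $W$.

Suppose otherwise. A semialgebraic set whose projection has positive measure contains the graph of a $C^1$ map over an open set [10, Chs. 6–7]. So there is a $C^1$ solution $o'(o)$, different from $o$ on $W$, near some positive $o$ satisfying (R). For a variation $\xi$ of $o$, let $\xi'$ be the induced variation of $o'$.

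Fix a feature $l$, and restrict Eq. (6) to the cells where $l$ is observed. Any variation of the $o_i$, $i\ne l$, can be compensated in $o_l$, point by point, so that $w$ is unchanged to first order. Differentiating gives, on these cells,
$$\sum_{x\in W,\,i\ne l}w(x)\xi_i(x)\,v_{x,i}(o(x))=\sum_{x\in W,\,i\ne l}w(x)\xi'_i(x)\,v_{x,i}(o'(x)). \tag{7}$$
By (R), the left sides fill a space of dimension $(d-1)|W|$. So the restricted vectors on the right are independent too.

Next, fix $x\in W$ and a feature $j$, and let $\lambda$ be the line through $x$ in direction $j$. Suppose that $\xi$ is supported at a single point $x'\notin\lambda$. Choose $l\ne j$ with $x'_l\ne x_l$, and differentiate Eq. (6) on the cells whose $l$-th entry is $x_l$. There neither $w$ nor $o$ varies, so independence gives $\xi'_j(x)=0$. By linearity, $\xi_j'(x)=0$ whenever $\xi$ vanishes on $\lambda$.

Let $\phi(a)$ be the value of $o_j$ at the point of $\lambda$ whose $j$-th entry is $a$. Apply to factor $j$ of Eq. (6) the linear map $\mathbf e_a\mapsto-\phi(a)\mathbf e_\perp$, $\mathbf e_\perp\mapsto\mathbf e_\perp$. This gives
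$$\sum_{x'}w(x')\big(o_j(x')-\phi(x'_j)\big)v_{x',j}(o(x'))=\sum_{x'}w(x')\big(o'_j(x')-\phi(x'_j)\big)v_{x',j}(o'(x')).$$
Now take $\xi_j(x')=o_j(x')-\phi(x'_j)$, compensated in some $l\ne j$, with all other entries zero. Comparing the last display with Eq. (7) yields $\xi'_j(x)=o'_j(x)-o_j(x)$.

But this $\xi$ vanishes on $\lambda$. Hence $o'_j(x)=o_j(x)$ for all $x\in W$ and all $j$, a contradiction. ∎

For part (b) we need a packing lemma. It is a form of the Lovász local lemma, close to the assignment bounds in [12].

**Lemma 5.** *Finitely many agents independently draw random subsets of a finite set of resources. Resource $z$ has an integer capacity $c_z$, and is drawn by at most $\mu_z$ agents in expectation. Let $0<\eta<1$, and let $1\le\tau_z\le c_z$ be integers. Suppose that every possible draw $Z$ satisfies*
$$\sum_{z\in Z}\left(\frac{\mu_z}{(1-\eta)(c_z-\tau_z+1)}\right)^{\tau_z}\le\eta. \tag{8}$$
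*Then, with positive probability, no capacity is exceeded.*

*Proof.* Let $P(U)$ be the probability that the agents in $U$ respect all capacities. We prove $P(U\cup\{x\})\ge(1-\eta)P(U)$ for $x\notin U$, by induction on $|U|$.

The induction hypothesis gives $P(U\setminus U')\le(1-\eta)^{-|U'|}P(U)$ for $U'\subseteq U$. So conditioning on $U$ respecting the capacities multiplies the probability that all agents of $U'$ draw $z$ by at most $(1-\eta)^{-|U'|}$. Let $N_z$ count the agents of $U$ that draw $z$. Its conditional law then satisfies
$$\mathbb E\binom{N_z}{\tau_z}\le\frac{(\mu_z/(1-\eta))^{\tau_z}}{\tau_z!}.$$
By Markov's inequality, the conditional probability of $N_z\ge c_z$ is at most the term for $z$ in Eq. (8). A union bound over the draw of $x$ completes the induction. ∎

**Lemma 6.** *For fixed $\kappa>0$ and large $k$, the dimension $n=\lceil k(\ln k+\ln\ln k+\kappa)\rceil$ is regular.*

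*Proof.* All asymptotics are for $k\to\infty$. Put $\Lambda=(1+1/k)^n$, so that $\Lambda/n\to e^\kappa$. Fix $\epsilon>0$ with $(1+\epsilon)e^{-\kappa}<1-\epsilon$. Put $M=\lfloor(\ln k)^{1/7}\rfloor$ and $L=\lceil\ln^2k\rceil$.

Split the features into blocks $B_0,B_1,B_2$, with $|B_1|=|B_2|=n_1=(k+1)M^5$. Note that $n_1M=o(n)$. On any set of features, let $\pi$ be the law of a subset containing each feature independently with probability $1/(k+1)$.

Let $p_j$ be the probability that such a subset of $B_1$ has size $j$. For $|j-M^5|\le2M^3$,
$$\frac{p_{j+1}}{p_j}=\frac{n_1-j}{k(j+1)}=1+O(M^{-2}).$$
So in this range $p$ varies by a factor $1+o(1)$ over $M$ steps. Let $\mathcal J$ be the set of multiples of $M$ within $M^3$ of $M^5$. By Chebyshev's inequality, $\sum_{j\in\mathcal J}Mp_j\to1$.

*Step 1: random faces and lists.* Each point $x$ makes the following choices, independently of the other points and independently across blocks.

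- It draws $G_0\subseteq B_0$ from $\pi$, conditioned on $|G_0|\le(1+\epsilon)n/k$. This event has probability $1-o(1)$.
- For $b=1,2$, it draws $j\in\mathcal J$ with probability proportional to $p_j$. It then draws uniformly two disjoint sets $G_b,A_b\subseteq B_b$, of sizes $j+1$ and $M-2$.
- For $b=1,2$, it draws sets $F_b^1,\dots,F_b^L$. Each is obtained by adding to $G_b$ a uniform subset of $A_b$, whose size is a uniform integer in $[\sqrt M,M-2-\sqrt M]$. The sets are drawn independently and then conditioned on being distinct. This event has probability at least $1-L^22^{-\sqrt M}=1-o(1)$.

Set $G(x)=G_0\cup G_1\cup G_2$ and $A(x)=A_1\cup A_2$.

For $b=1,2$, no cell of a face has a number of blanks in $B_b$ divisible by $M$. For $i\in B_b\setminus A_b$, exactly one blank set in $B_b$ of size divisible by $M$ occurs in $f_{x,i}$. It is $C_i=G_b\setminus\{i\}$ if $i\in G_b$, and $C_i=G_b\cup A_b\cup\{i\}$ otherwise.

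Give $f_{x,i}$ a *list* of $L$ cells $x^F$, one for each $t\le L$, where
$$F=\begin{cases}(G_0\triangle\{i\})\cup F_1^t\cup F_2^t&i\in B_0,\\ G_0\cup C_i\cup F_2^t&i\in B_1\setminus A_1,\\ G_0\cup F_1^t\cup C_i&i\in B_2\setminus A_2.\end{cases}$$
The lists of a single point are pairwise disjoint.

*Step 2: expected loads.* For $b=1,2$, the choices in $B_b$ are invariant under permutations of $B_b$, so it suffices to compare the laws of the sizes. For $F\subseteq B_b$, this gives
$$\Pr(F_b^t=F)\le(1+o(1))\pi(F),$$
$$\mathbb E\,|\{i\in B_b\setminus A_b:C_i=F\}|\le O(n_1M)\,\pi(F),$$
$$\Pr(G_b\subseteq F\subseteq G_b\cup A_b)\le O(M2^M)\,\pi(F).$$
For $F\subseteq B_0$,
$$\sum_{i\in B_0}\Pr(G_0\triangle\{i\}=F)\le(1+o(1))(k|F|+n/k)\,\pi(F).$$
This sum vanishes unless $|F|\le(1+\epsilon)n/k+1$. It is therefore at most $(1+\epsilon+o(1))\,n\,\pi(F)$.

A cell with blank set $F$ has $k^{|F|}$ completions, and $k^{|F|}\pi(F)=1/\Lambda$ when $\pi$ is taken on all $n$ features. So, in expectation, each cell lies on at most
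$$L(1+\epsilon+o(1))\,n/\Lambda\le(1-\epsilon)L$$
lists, and in $O(M^24^M/\Lambda)$ faces.

*Step 3: packing.* Apply Lemma 5 with $\eta=\epsilon/4$ and two resources per cell. The first is used by lists, and has capacity $L-1$ and $\tau=\lfloor\epsilon L/4\rfloor$. The second is used by faces, and has capacity 1 and $\tau=1$. The sum in Eq. (8) is at most
$$nL(1-\epsilon/2)^{\lfloor\epsilon L/4\rfloor}+O(M^216^M/\Lambda)=o(1).$$
We can therefore fix choices for which the faces are disjoint and each cell lies on at most $L-1$ lists.

We now use the matroid union theorem [18, Ch. 42]. Matroids on a finite set $Z$, with rank functions $\rho_\alpha$, have pairwise disjoint bases if and only if
$$|Z'|\ge\sum_\alpha\big(\rho_\alpha(Z)-\rho_\alpha(Z\setminus Z')\big)\quad\text{for all }Z'\subseteq Z.$$
Every base of matroid $\alpha$ meets $Z'$ in at least $\rho_\alpha(Z)-\rho_\alpha(Z\setminus Z')$ elements. So the condition holds if there are random bases that use each element at most once in total expectation.

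For each list, take the matroid whose bases are its single cells, and choose a base uniformly. For each face, take the affine matroid of the cube $\{0,1\}^{A}$, and choose a uniform vertex together with its neighbours. Each cell is used at most $(L-1)/L+(|A|+1)2^{-|A|}\le1$ times in expectation.

We obtain a cell $z(x,i)$ on each list and an affine basis $P_x$ of each face, with no cell used twice.

*Step 4: independence.* Consider a relation among the face and flipped vectors. Restrict it to the cells whose number of blanks in $B_1$ is divisible by $M$. Only the $f_{x,i}$ with $i\in B_1$ survive. Each is supported on cells with a single, fixed part in $B_0\cup B_1$, and we group the vectors by this part.

Within a group, each point occurs at most once. It contributes a nonzero multiple of its factor in $B_2$. Specializing the free entries on $A_2$ turns that factor into the basis vector given by the $B_2$ part of $z(x,i)$. These basis vectors are distinct, so each group is generically independent. The coefficients with $i\in B_1$ therefore vanish. The same holds for $B_2$.

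Group the remaining vectors by their part in $B_0$. Within a group, a point contributes either its face vectors or one flipped vector. In the first case, set its free entries to $1/2$, so that its face vectors form a basis of the affine functions on its face. In the second case, set them so that $f_{x,i}$ is the basis vector of $z(x,i)$.

After this specialization, evaluation on the sets $P_x$ forces the coefficients of the face vectors to vanish. The other vectors are distinct basis vectors. So each of these groups is generically independent too.

There are finitely many groups, so some choice of the free entries in $(0,1)$ works for all of them. ∎

*Proof of Theorem 3.* Some $n\le d-1$ is regular: by Lemma 2 in case (a), and by Lemma 6 with $\kappa/2$ in case (b). Apply Lemma 4 and then Lemma 1. ∎
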